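\documentclass{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}~}{\hfill$\Box$\medskip}
\newcommand{\theoname}[1]{{\bf (#1)}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}

\title{The Memory--Pass Trade-off\\ of Partitioned PLTL Model Checking\\
under Strong Fairness Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partitioned model checking splits the transitions of a system into parts and
looks at one part at a time. We ask how many bits must be kept between two
loads of a part in order to decide a fixed PLTL property under strong
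fairness, when the parts are the only access to the system.

Suppose that there are $p$ parts, $b$ states shared between parts and $k$
fairness constraints. We give a sound and complete method, valid for every
property and every partition, that makes $r$ passes over the parts and keeps
$2^{k/r}\poly(b,p,k)$ bits, whatever the size of the parts. Its running time
is exponential in $k$. We prove that the exponent $k/r$ is optimal for
\emph{every} property that is not a safety property, as soon as $p\geq 2r+2$.
This lower bound allows randomization, unlimited computation and $rp$ loads in
an adaptively chosen order.

Thus, with polynomial memory, safety properties take one pass and all other
properties take $\Theta(k/\log k)$ passes in the worst case. If every
constraint lies within a single part and their number is unrestricted, the
latter bound becomes $\Theta(b/\log b)$.

\medskip
\noindent\textbf{keywords.}~PLTL model checking, strong fairness, verification
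by parts, fixed points, communication complexity.
\end{abstract}

\section{Motivations}

A transition system that is too large to be examined at once can be cut into
parts, which are then examined in turn. Chouali, Julliand, Masson and
Bellegarde~\cite{CJMB} pursued this idea for properties of Propositional Linear
Temporal Logic (PLTL) under strong fairness. They derive the parts from a
refinement, check the property on each part, and accept if all the checks
succeed. Their method covers a syntactically defined class of properties, and
it is incomplete: their experiments include true properties that fail on a
part. They ask for which properties verification by parts is suited.

This method retains one bit from each part. One could retain more, and one
could come back to a part several times. The question then takes a form that
does not depend on a particular method: \emph{how much must be remembered, and
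how often must the parts be revisited, to decide a given property?} We answer
it for every property, up to polynomial factors in the memory.

\subsection{Our Propositions}

Fix a PLTL property $P$, or more generally an $\omega$-regular one. Let the
system have $p$ parts, $b$ shared states and $k$ strong fairness constraints.
The parts may be arbitrarily large compared with these numbers. By
\emph{memory} we mean the number of bits kept between two loads of a part.

\begin{enumerate}
\item For every $r\geq1$ and every partition, $P$ can be decided
deterministically in $r$ passes with memory $2^{k/r}\poly(b,p,k)$
(Theorem~\ref{th:upper}).

\item If $P$ is not a safety property and $p\geq 2r+2$, every method that makes
$rp$ loads needs memory $2^{k/r}/\poly(p,k)$ on some system with
$b=O(pk^3)$ (Theorem~\ref{th:lower}). The method may be randomized and may
choose its loads adaptively. The bound also holds for the refinement based parts
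of~\cite{CJMB}.

\item If every constraint lies within one part, their number can be
disregarded. Up to polynomial factors, the memory required for a non-safety
property is then $2^{\Theta(b/r)}$ (same theorems).
\end{enumerate}

Consequently, a property can be decided in one pass with polynomial memory if
and only if it is a safety property. All the other properties need the same
order of passes, namely $\Theta(k/\log k)$ (Corollary~\ref{cor:dichotomy}).

The usual treatment of strong fairness discards constraints in up to $k$
successive steps, each depending on the previous one. Looking $k/r$ steps ahead
in each pass costs about $\binom{k}{k/r}$ bits, and with polynomial memory this
saves only a constant factor in passes. Our method does not follow these steps.
It maintains the set of all their possible outcomes, and each pass divides the
size of this set by about $2^{k/r}$. The underlying result
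(Theorem~\ref{th:gfp}) applies to any greatest fixed point whose definition is
spread monotonically over the parts. The price is a factor $4^k$ in the running
time.

\subsection{Related Works}

The closest works are~\cite{CJMB} and its sequel~\cite{JMO}, which give
sufficient conditions for local verdicts to imply the global one. Complete
methods that exchange information between pieces of a state space include
modular CTL model checking~\cite{LG} and distributed checking of response
properties under fairness~\cite{BG}. Summaries of a piece in terms of its
interface have been developed for the $\mu$-calculus~\cite{BDK} and for parity
games~\cite{WEAH}. When the whole graph is available, strong fairness is handled
by the algorithm of Emerson and Lei~\cite{EL}, and even in near-linear
time~\cite{CDHS}. We know of no earlier tight trade-off between memory and
passes for model checking under fairness.

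For graphs whose edges are split between players, cycle detection has
near-linear communication in the number of vertices~\cite{CJSY}, and
polynomially many passes are known to be necessary for some other
problems~\cite{ACK,AGLMM}. Those bounds are measured in the total number of
vertices. Ours depend only on the interface and the constraints.

Shrinking a set of candidates by communication goes back to Aho, Ullman and
Yannakakis~\cite{AUY,Yan}. Jha and Chalasani~\cite{JC} halve a set of candidates
to evaluate nested fixed points with polynomially many queries. We need to
shrink by an arbitrary factor in a single pass, and to start from only $2^{k+1}$
candidates although a counterexample can take many more bits to describe.

Our lower bound adapts the pointer chasing argument of Nisan and
Wigderson~\cite{NW}. As in~\cite{ACK}, no player holds a pointer alone. Here
each pointer is a sum of shares held by all the players, which lets us deal with
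an adaptive order of loads. Berger's code~\cite{Ber} turns pointers into
fairness constraints with no constant-factor loss in the exponent.

\medskip
\textsl{Paper Organization.} Section~\ref{sec:prelim} defines the model.
Section~\ref{sec:gfp} proves the fixed point theorem, and
Section~\ref{sec:upper} applies it to model checking. Section~\ref{sec:lower}
proves the lower bounds. Section~\ref{sec:perf} classifies the properties and
compares the methods, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are to base $2$. The property $P$ is fixed, and hidden constants may
depend on it.

\subsection{Fair Transition Systems and Properties}

\begin{definition}\theoname{Fair transition system}
A fair transition system has a finite set $S$ of states, a set $S_0$ of initial
states, a labelling $L:S\to\Sigma$ into a finite alphabet, a finite set $T$ of
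transitions labelled by actions, and a family $\F$ of subsets of $T$, called
\emph{constraints}. Every state has an outgoing transition.

A state \emph{enables} $F\in\F$ if a transition of $F$ leaves it. An
\emph{execution} is an infinite path from $S_0$. It is a \emph{computation} if it
takes infinitely many transitions of every constraint that it enables infinitely
often.
\end{definition}

A property is an $\omega$-regular language $P\subseteq\Sigma^\omega$. Every PLTL
formula defines one. The system \emph{satisfies} $P$ if the sequence of state
labels of every computation belongs to $P$. We call $P$ a \emph{safety property}
if every word outside $P$ has a finite prefix with no continuation in $P$.

The following fact is classical (see~\cite{AFK}).

\begin{lemma}
\label{lem:safety}
Whether a system satisfies a safety property does not depend on $\F$.
\end{lemma}

\begin{proof}
Every finite path from $S_0$ extends to a computation: go to a bottom strongly
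connected component and take all its transitions infinitely often. So if some
execution has a prefix with no continuation in $P$, some computation has one
too.
\end{proof}

\begin{lemma}
\label{lem:pump}
If $P$ is not a safety property, there are finite words $u,v$ with $|v|\geq2$
and an ultimately periodic word $\theta$ such that $uv^\omega\notin P$ and
$uv^i\theta\in P$ for all $i\geq0$.
\end{lemma}

\begin{proof}
The words outside $P$ all of whose prefixes have a continuation in $P$ form a
nonempty $\omega$-regular language. It contains a word $u_0v_0^\omega$. The
residuals $R_i=\{\alpha\mid u_0v_0^i\alpha\in P\}$ are nonempty and
$\omega$-regular, and only finitely many are distinct. Choose $i\geq 0$ and
$j\geq1$ with $R_i=R_{i+j}$. Then $R_{i+\ell j}=R_i$ for all $\ell$. Take
$u=u_0v_0^i$, $v=v_0^{2j}$ and an ultimately periodic $\theta\in R_i$.
\end{proof}

\subsection{Parts and Methods by Parts}

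\begin{definition}\theoname{Parts}
The \emph{parts} are the blocks $T_1,\dots,T_p$ of a partition of $T$. The
states of a part are the ends of its transitions. A state of two or more parts
is \emph{shared}, and $b$ denotes the number of shared states. A constraint is
\emph{local} if it is contained in one part.
\end{definition}

Some local constraints may be declared \emph{private}. The other constraints are
\emph{public}, and $k$ denotes their number. A shared state is \emph{critical}
if it is a state of a part that contains a private constraint, and $c$ denotes
the number of critical states. There are two main cases. By default all
constraints are public, so $k=|\F|$ and $c=0$. If all constraints are local, we
may declare them all private, so $k=0$ and $c\leq b$.

Shared states and public constraints have a numbering common to all parts. The
numbers $p,b,k$ and the set of critical states are known in advance.

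\begin{definition}\theoname{Method by parts}
\label{def:method}
A method with \emph{memory} $\mu\geq1$ maintains a word of $\mu$ bits, initially
independent of the system. When it \emph{loads} a part, it sees the transitions
of the part, the constraints that contain them, the labels of its states, and
which of these states are initial or shared. It performs any computation and
rewrites the word. The next part to load and the final verdict are determined by
the word and the number of loads made so far. A randomized method also has free
access to a random string.

A \emph{pass} loads each part once. A method \emph{decides} $P$ if its verdict
is always correct or, in the randomized case, correct with probability at least
$2/3$ on each system.
\end{definition}

\section{Computing a Greatest Fixed Point by Parts}
\label{sec:gfp}

Let $\Omega$ be a set of $w\geq1$ elements. Let
$\varphi_1,\dots,\varphi_n:2^\Omega\to\{0,1\}$, with $n\geq1$, be monotone
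predicates. Each is \emph{owned} by one part, which means that it can be
evaluated while that part is loaded. Let $\Gamma:\{0,1\}^n\to2^\Omega$ be a
monotone map known in advance. The map
\[
\Phi(X)=\Gamma(\varphi_1(X),\dots,\varphi_n(X))
\]
is monotone. Its greatest fixed point $X^*$ contains every $X$ such that
$X\subseteq\Phi(X)$.

\begin{theorem}
\label{th:gfp}
For every $r\geq1$, the set $X^*$ can be computed deterministically in $r$
passes with memory $O(rn^2w\,2^{w/r})$.
\end{theorem}

\begin{proof}
Let $\lambda=\lceil2^{w/r}\rceil$. Order the subsets of $\Omega$ by decreasing
cardinality, breaking ties in a fixed way. We maintain a family $\V$ of
\emph{candidates} that contains $X^*$. Initially $\V=2^\Omega$. We show that one
pass reduces its size to at most $\lceil|\V|/\lambda\rceil$. Since
$2^w\leq\lambda^r$, only $X^*$ remains after $r$ passes.

\smallskip
\emph{What the parts write.} The owner of $\varphi_i$ builds a list $\Z_i$,
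initially empty. A set is \emph{$i$-covered} if it is included in a member of
$\Z_i$. The owner scans all sets $Z$ with $\varphi_i(Z)=0$. It appends $Z$ if at
least $|\V|/(n\lambda)$ candidates are included in $Z$ and not yet $i$-covered.
Therefore $|\Z_i|\leq n\lambda$. Covered sets stay covered, so at the end of the
scan the following holds.
\begin{itemize}
\item[$(*)$] If $\varphi_i(Z)=0$, then fewer than $|\V|/(n\lambda)$ candidates
are included in $Z$ and not $i$-covered.
\end{itemize}

\emph{Which candidates survive.} Put $\psi_i(X)=0$ if $X$ is $i$-covered, and
$\psi_i(X)=1$ otherwise. Since $\varphi_i$ is monotone, $\psi_i\geq\varphi_i$. A
candidate $X$ \emph{survives} if
\[
X\subseteq\Gamma(\psi_1(X),\dots,\psi_n(X)).
\]
This can be tested from the lists alone, and $X^*$ survives.

We claim that fewer than $|\V|/\lambda$ survivors are not included in $X^*$.
Consider the sequence $Y_0=\Omega$, $Y_{s+1}=\Phi(Y_s)$, which decreases to
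$X^*$. It serves only in the analysis. For each $i$ such that $\varphi_i$
vanishes on some $Y_s$, let $Z_i$ be the first such $Y_s$.

Let $X\not\subseteq X^*$ be a survivor. There is an $s$ with $X\subseteq Y_s$
and $X\not\subseteq Y_{s+1}$. If $\psi_i(X)\leq\varphi_i(Y_s)$ held for all $i$,
survival and the monotonicity of $\Gamma$ would give $X\subseteq Y_{s+1}$. Hence
some $i$ has $\psi_i(X)=1$ and $\varphi_i(Y_s)=0$. For this $i$, the set $X$ is
not $i$-covered and $X\subseteq Y_s\subseteq Z_i$. Applying $(*)$ to $Z_i$ and
summing over $i$ proves the claim.

A set that strictly precedes $X^*$ in our order is not included in $X^*$. So
$X^*$ is among the first $\lceil|\V|/\lambda\rceil$ survivors. These survivors,
or all survivors if there are fewer, form the new family $\V$.

\smallskip
\emph{Memory.} We do not store $\V$ explicitly. For each pass we store the $n$
lists and the last candidate retained, which takes $O(n^2\lambda w)$ bits. A set
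belongs to $\V$ if and only if, for each completed pass, it passes the survival
test and does not come after the last candidate retained.
\end{proof}

\begin{remark}
\label{rem:time}
Within a pass, the parts work independently of each other. All counting is done
by enumerating pairs of subsets of $\Omega$. So if the predicates and $\Gamma$
can be evaluated in polynomial time, a load uses space polynomial in the memory
and the size of the part, and time $4^w$ times such a polynomial.
\end{remark}

\section{Complete Partitioned Model Checking under Fairness Assumptions}
\label{sec:upper}

Fix a B\"uchi automaton for the complement of $P$, with states $Q$ and initial
state $q_0$. Let $\kappa$ be the largest size of its strongly connected
components. For $\Box(\mathit{req}\Rightarrow\Diamond\mathit{ack})$, for
instance, $\kappa=1$.

\subsection{Witnesses and Segments}

We use the usual product graph~\cite{VW}, with vertices $S\times Q$. For each
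transition $t$ from $s$ to $s'$ and each move of the automaton from $q$ to $q'$
on $L(s)$, it has an edge from $(s,q)$ to $(s',q')$. This edge belongs to the
part of $t$. It \emph{takes} the constraints that contain $t$, and it takes a
special symbol $\top$ if $q$ is accepting. The vertex $(s,q)$ enables the
constraints that $s$ enables.

A \emph{witness} is a closed walk that takes $\top$ and every constraint enabled
at one of its vertices. The system violates $P$ if and only if a witness is
reachable from $S_0\times\{q_0\}$. Indeed, repeating a reachable witness gives
an accepted computation. Conversely, the edges used infinitely often by an
accepting run on a computation can be arranged into a witness.

A \emph{port} is a vertex $(s,q)$ with $s$ shared. Fix a port $h=(s_h,q_h)$. A
witness through $h$ stays in $S\times Q_h$, where $Q_h$ is the component of
$q_h$. Until the end of Lemma~\ref{lem:witness} we restrict the product to these
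vertices. Let $U$ be the set of its ports whose state is critical, let $K$ be the
set of public constraints, and put
\[
\Omega=K\cup U\cup\{\top\},\qquad\text{so that}\qquad|\Omega|\leq k+\kappa c+1.
\]

A \emph{segment} is a nonempty walk from a port to a port whose inner vertices
are not ports. All its edges belong to one part. So do all transitions that
leave the state of an inner vertex.

\begin{definition}\theoname{Admissible set of segments}
Let $X\subseteq\Omega$. A set $A$ of segments of $T_j$ is \emph{$X$-admissible}
if, for every segment in $A$,
\begin{itemize}
\item each of its ends that lies in $U$ lies in $X$,
\item each public constraint enabled at an inner vertex lies in $X$,
\item each private constraint enabled at an inner vertex is taken by some
segment in $A$.
\end{itemize}
\end{definition}

A union of $X$-admissible sets is $X$-admissible. Hence there is a largest one,
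$A_j(X)$, and it grows with $X$. Its edges can be found from $T_j$ in polynomial
time. First delete the vertices forbidden by the first two conditions. Then,
until nothing changes, delete the edges that lie on no segment and the non-port
vertices that enable a private constraint taken by no remaining edge. The
segments of the remaining graph form $A_j(X)$.

\subsection{The Fixed Point}

For ports $\nu,\nu'$ and $x\in K\cup\{\top\}$, the part $T_j$ owns the following
monotone predicates of $X$.
\begin{itemize}
\item $\mathit{ok}_{j,\nu}$: every constraint with a transition in $T_j$ that
leaves the state of $\nu$ is either public and in $X$, or private and taken by a
segment in $A_j(X)$.
\item $\mathit{link}_{j,\nu,\nu'}$: some segment in $A_j(X)$ goes from $\nu$ to
$\nu'$.
\item $\mathit{take}_{j,\nu,\nu',x}$: some segment in $A_j(X)$ goes from $\nu$
to $\nu'$ and takes $x$.
\end{itemize}

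Given truth values for these predicates, form a graph on the ports $\nu$ such
that $\mathit{ok}_{j,\nu}$ is true for all $j$. It has an arc from $\nu$ to
$\nu'$ if some $\mathit{link}_{j,\nu,\nu'}$ is true. Let $C$ be the strongly
connected component of $h$ in this graph, with $C=\emptyset$ if $h$ is absent.
The value of $\Gamma$ is
\[
(C\cap U)\ \cup\ \{x\mid\mathit{take}_{j,\nu,\nu',x}\text{ is true for some $j$
and some }\nu,\nu'\in C\}.
\]
The map $\Gamma$ is monotone and does not depend on the contents of the parts.
Define $\Phi$ as in Section~\ref{sec:gfp}, and let $X_h^*$ be its greatest fixed
point.

\begin{lemma}
\label{lem:witness}
There is a witness through $h$ if and only if $\top\in X_h^*$.
\end{lemma}

\begin{proof}
Take a witness through $h$. Let $X$ consist of $\top$, the public constraints
that it takes, and its ports in $U$. Cut the witness into segments. If a private
constraint is enabled on the witness by a transition of $T_j$, then it is
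contained in $T_j$, so the witness takes it in a segment of $T_j$. It follows
that the segments of the witness in $T_j$ form an $X$-admissible set, and that
all its ports satisfy every $\mathit{ok}$ predicate at $X$. These ports then lie
in $C$. Hence $X\subseteq\Phi(X)$, and $\top\in X\subseteq X_h^*$.

Conversely, suppose that $\top\in X=\Phi(X)$. Let $C$ be the component obtained
from the values of the predicates at $X$. Let $A$ be the set of segments in
$\bigcup_jA_j(X)$ with both ends in $C$. Every element of $X\setminus U$ is
taken by a segment in $A$, so $A$ is nonempty. The edges of $A$ form a finite
strongly connected graph that contains $h$. Choose a closed walk in it that uses
every edge.

This walk takes $\top$. A public constraint enabled on it lies in $X$, by
admissibility at inner vertices and by the $\mathit{ok}$ predicates at ports. So
that constraint is taken. For the same reasons, a private constraint
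$F\subseteq T_j$ enabled on the walk is taken by a segment in $A_j(X)$. All
shared states of $T_j$ are critical, so both ends of this segment lie in
$X\cap U=C\cap U$. The segment is therefore in $A$, and the walk takes $F$. Thus
the walk is a witness.
\end{proof}

\subsection{The Method}

\begin{theorem}
\label{th:upper}
For every $\omega$-regular property $P$ and every $r\geq1$, a deterministic
method decides $P$ on all systems and all partitions in at most $r$ passes, with
memory
\[
2^{(k+\kappa c)/r}\,\poly(b,p,k).
\]
In particular, the memory is $2^{k/r}\poly(b,p,k)$ if there are $k$ constraints
in all. It is $2^{\kappa b/r}\poly(b,p)$ for any number of constraints if all of
them are local.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:gfp} to the $b|Q|$ ports $h$ simultaneously. Each instance
has $w\leq k+\kappa c+1$ and $n=O(pb^2(k+1))$. An instance with $w<r$ uses only
$w$ passes, so the factor $r$ in its memory is at most $w$. By
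Lemma~\ref{lem:witness}, we learn which ports lie on a witness.

A witness without ports lies within one part. That part sees every constraint
enabled on it, so it can find all vertices of such witnesses by itself~\cite{EL}.
Add to the full product a source, with edges to the initial vertices, and a
target, with edges from the vertices of witnesses without ports. During the first
pass, each part writes the reachability relation that it induces on the ports,
the source and the target. Every path splits at its ports into pieces that lie in
single parts. So the transitive closure of these relations gives global
reachability among these vertices.

The system violates $P$ if and only if the source reaches the target or a port
that lies on a witness.
\end{proof}

\section{Optimality of the Method}
\label{sec:lower}

We first bound what can be achieved in a communication game. We then encode the
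game in a fair transition system.

\subsection{Chasing Shared Pointers}

Let $p\geq3$ and $d,m\geq1$. Put $N=2^m$ and $D=(d+1)p$. For $0\leq t\leq d$ and
$1\leq j\leq p$, let $g_{t,j}:\{0,1\}^m\to\{0,1\}^m$ be independent uniformly
random tables. Player $j$ holds $g_{0,j},\dots,g_{d,j}$. Define the pointers
$z_t$ and their shares $y_{t,j}$ by
\[
z_0=0^m,\qquad y_{t,j}=g_{t,j}(z_t),\qquad
z_{t+1}=y_{t,1}\oplus\dots\oplus y_{t,p}.
\]
The players write messages of $\mu$ bits on a blackboard. The contents of the
blackboard determine who writes next and, at the end, the output.

\begin{lemma}
\label{lem:game}
A protocol with at most $(d+1)(p-2)$ messages outputs the first bit of $z_{d+1}$
with probability at most
\[
\frac12+\frac{3D}{2}\left(\frac{D(\mu+m)}{N}\right)^{1/3}.
\]
If this probability is at least $2/3$, then $\mu\geq N/(729\,(m+1)D^4)$.
\end{lemma}

\begin{proof}
By averaging and padding, assume that the protocol is deterministic and has
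exactly $(d+1)(p-2)$ messages. Divide them into phases $0,\dots,d$ of $p-2$
consecutive messages. At least two players are silent in each phase. For the
analysis, we reveal $y_{t,1},\dots,y_{t,p}$ after phase $t$. Let $H_t$ be
everything written or revealed before phase $t$. It determines $z_t$. Let $H_t'$
be $H_t$ followed by the messages of phase $t$.

Each item of this history is a function of the earlier items and of the input of
one player, who is determined by the earlier items. So the inputs consistent with
a history form a product set, and each new item restricts only the factor of its
author. We use three consequences.
\begin{itemize}
\item[(i)] The inputs of the players are independent given $H_t'$, and also given
$(H_t',y_{t,j})$.
\item[(ii)] If a player is silent in phase $t$, its input has the same law given
$H_t'$ as given $H_t$.
\item[(iii)] The input of player $j$ has the same law given $H_{t+1}$ as given
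$(H_t',y_{t,j})$.
\end{itemize}

Put $\ell=D(\mu+m)$ and $\eta=(\ell/N)^{1/3}$. Distances between laws are in
total variation. Call a value of $H_t$ \emph{balanced} if, given this value,
each $y_{t,j}$ is within $\eta$ of uniform. The empty history $H_0$ is balanced.

Fix $t<d$ and a player $j$, and let $W=(H_t',y_{t,j})$. Let $\mathit{Bad}_j(W)$
be the set of $z$ such that, given $W$, the entry $g_{t+1,j}(z)$ is not within
$\eta$ of uniform. The entries of the table are independent, and $W$ has at most
$\ell$ bits. Hence the mutual informations satisfy
\[
\sum_z I(g_{t+1,j}(z);W)\leq I(g_{t+1,j};W)\leq\ell.
\]
By Pinsker's inequality, the term for $z$ is at least
$2\eta^2\Pr[z\in\mathit{Bad}_j(W)]$. So the expectation of
$|\mathit{Bad}_j(W)|/N$ is at most $\ell/(2\eta^2N)=\eta/2$.

Now fix a value of $W$ in which $H_t$ is balanced. Some player $j'\neq j$ is
silent in phase $t$. By (i) and (ii), given $W$, the share $y_{t,j'}$ is
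independent of the other shares and within $\eta$ of uniform. Hence $z_{t+1}$ is
within $\eta$ of uniform given $W$. Averaging over $W$ gives
\[
\Pr[H_t\text{ is balanced and }z_{t+1}\in\mathit{Bad}_j(W)]\leq3\eta/2.
\]
By (iii), $H_{t+1}$ is balanced unless $z_{t+1}$ is bad for some player.
Therefore $H_d$ is unbalanced with probability at most $3dp\eta/2$.

If $H_d$ is balanced, a player who is silent in phase $d$ shows in the same way
that $z_{d+1}$ is within $\eta$ of uniform given $H_d'$. The output is determined
by $H_d'$. So the probability of success is at most
$1/2+\eta+3dp\eta/2\leq1/2+3D\eta/2$.

Success with probability $2/3$ forces $\eta\geq1/(9D)$, that is,
$\mu+m\geq N/(729D^4)$. Finally, $\mu+m\leq(m+1)\mu$.
\end{proof}

\subsection{Encoding Pointers by Fairness Constraints}

Take disjoint sets $B_1,\dots,B_d$ of \emph{tokens} and maps
$E_t:\{0,1\}^m\to2^{B_t}$ such that
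\begin{equation}
\label{eq:antichain}
E_t(z')\subseteq E_t(z)\ \Longrightarrow\ z'=z\qquad(1\leq t\leq d).
\end{equation}
They will be chosen in Section~\ref{subsec:bounds}. Put $E_0(z_0)=\emptyset$ and
$B_{d+1}=\{\star\}$. Let $E_{d+1}(z)$ be $\{\star\}$ if $z$ starts with $1$, and
empty otherwise.

For $0\leq t\leq d$ and $x\in B_{t+1}$, fix an acyclic binary decision diagram
$\Delta_x$. It reads bits of $y_1,\dots,y_p\in\{0,1\}^m$, it has an accepting and
a rejecting sink, and it accepts if and only if
$x\in E_{t+1}(y_1\oplus\dots\oplus y_p)$. The diagrams do not depend on the
tables.

\begin{definition}\theoname{Arena}
The arena of the tables $g_{t,j}$ is the following directed graph. Its vertices
are divided into classes $1,\dots,p$. Some vertices \emph{request} a token, and
some edges \emph{grant} one.
\begin{itemize}
\item A hub, in class $1$, requests $\star$. It has an edge to the root of each
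$\Delta_x$.

\item Let $x\in B_{t+1}$. A node of $\Delta_x$ that reads bit $i$ of $y_j$ is a
vertex of class $j$. For each $z\in\{0,1\}^m$, or only for $z=z_0$ if $t=0$, a
fresh path leaves this node. We call it a \emph{$z$-path of level $t$}. It has one
inner vertex for each token of $E_t(z)$, which is in class $j$ and requests that
token. It ends at the successor of the node selected by bit $i$ of $g_{t,j}(z)$.

\item The rejecting sink of $\Delta_x$ is in class $1$ and has an edge to the hub.
The accepting sink is the first of $p$ vertices, in classes $1,\dots,p$, on a path
to the hub. The $p$ edges of this path grant $x$.

\item Two entry vertices, in classes $1$ and $2$, have edges to the hub and to
all nodes of all diagrams, sinks included.
\end{itemize}
An infinite path is \emph{fair} if it grants infinitely often each token that it
requests infinitely often.
\end{definition}

\begin{lemma}
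\label{lem:arena}
The arena has a fair infinite path if and only if $z_{d+1}$ starts with $1$.
\end{lemma}

\begin{proof}
Every cycle contains the hub, so an infinite path visits the hub infinitely
often. Between two visits it traverses one diagram. Take a fair path, and let $X$
be the set of tokens that it grants infinitely often. We show by induction on
$t=0,\dots,d$ that it eventually uses only $z_t$-paths at level $t$, and that
$X\cap B_{t+1}\subseteq E_{t+1}(z_{t+1})$.

The first assertion is trivial for $t=0$. If $t\geq1$ and a $z$-path of level $t$
is used infinitely often, then
$E_t(z)\subseteq X\cap B_t\subseteq E_t(z_t)$. So $z=z_t$
by~(\ref{eq:antichain}). It follows that, for $x\in B_{t+1}$, all but finitely
many traversals of $\Delta_x$ evaluate it on $(y_{t,1},\dots,y_{t,p})$. Such a
traversal grants $x$ exactly when $x\in E_{t+1}(z_{t+1})$. This proves the second
assertion. The hub requests $\star$, so $\star\in X$, and $z_{d+1}$ starts with
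$1$.

Conversely, traverse all the diagrams cyclically, always using $z_t$-paths at
level $t$. This path grants all tokens of $E_1(z_1),\dots,E_{d+1}(z_{d+1})$
infinitely often. It requests only $\star$ and tokens of
$E_1(z_1),\dots,E_d(z_d)$. So it is fair if $z_{d+1}$ starts with $1$.
\end{proof}

Let $P$ be a non-safety property, with $u,v,\theta$ as in Lemma~\ref{lem:pump}.
We turn the arena into a fair transition system.
\begin{enumerate}
\item At each vertex that requests $x$, add an \emph{escape edge} for $x$. It
leads to a fresh lasso of states whose labels spell $\theta$.
\item Label each arena vertex with the first letter of $v$. Replace each arena
edge and each escape edge by a path of $|v|$ transitions, whose inner states spell
the rest of $v$.
\item Precede each entry vertex by a path that spells $u$, and make the first
state initial.
\item Give each new state the class of the arena vertex at which its edge or
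escape starts, or of the entry vertex that it precedes. The part $T_j$ consists
of the transitions whose source is in class $j$.
\item Let $F_x$ consist of the first transitions of the edges that grant $x$ and
of the escape edges for $x$. The \emph{global version} of the system has the
constraints $F_x$. The \emph{local version} has the constraints $F_x\cap T_j$.
Each constraint has its own action, and the remaining transitions have a neutral
action.
\end{enumerate}

\begin{lemma}
\label{lem:system}
In both versions, the system violates $P$ if and only if $z_{d+1}$ starts with
$1$. What is seen when $T_j$ is loaded depends only on the tables of player $j$.
\end{lemma}

\begin{proof}
An execution that takes an escape edge spells some $uv^i\theta\in P$. Any other
execution spells $uv^\omega\notin P$ and follows an infinite path of the arena.
The source of a granting edge has no other outgoing edge, and a visit to the
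accepting sink of $\Delta_x$ leads to a grant of $x$ in every class. So, in both
versions, such an execution is a computation if and only if its path is fair.
Every arena vertex is reachable from an entry vertex, and Lemma~\ref{lem:arena}
gives the first claim.

The tables affect only the last transitions of the $z$-paths, and those of $T_j$
depend only on the tables of player $j$. Because of the two entry vertices, the
set of shared states is independent of the tables. It consists of the hub, the
nodes of the diagrams and the other sources of granting edges.
\end{proof}

\subsection{The Lower Bounds}
\label{subsec:bounds}

\begin{theorem}
\label{th:lower}
Let $P$ be an $\omega$-regular property that is not a safety property, and let
$r\geq1$. The following bounds hold for randomized methods that choose their
loads adaptively.
\begin{itemize}
\item[(a)] Let $k\geq1$ and $p\geq2r+2$. A method that decides $P$ with $rp$
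loads, on all systems with $p$ parts, at most $k$ constraints and $O(pk^3)$
shared states, has memory
\[
\Omega\!\left(\frac{2^{k/r}}{k^2r^4p^4}\right).
\]
\item[(b)] Let $b\geq1$. A method that decides $P$ with $3r$ loads, on all
systems with three parts, at most $b$ shared states and only local constraints,
has memory $\Omega\bigl(2^{b/(54r)}/(br^4)\bigr)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:system}, a method with memory $\mu$ gives a protocol for the
game. Player $j$ simulates each load of $T_j$ and writes the new memory word. So
if the number of loads is at most $(d+1)(p-2)$, Lemma~\ref{lem:game} yields
\begin{equation}
\label{eq:mu}
\mu\geq\frac{2^m}{729\,(m+1)(d+1)^4p^4}.
\end{equation}
It remains to choose the parameters. If the value of $m$ chosen below is less
than $1$, the stated bound already follows from $\mu\geq1$.

(a) Use the global version with $d=r$. We have $rp\leq(r+1)(p-2)$ because
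$p\geq2r+2$. Let $m=\lfloor(k-1)/r\rfloor-\lceil\log k\rceil$, so that
$2^m\geq2^{k/r}/(4k)$ and $m+1\leq k$.

For $E_t$ we use Berger's code~\cite{Ber}. The characteristic vector of $E_t(z)$
is $z$ followed by the number of zeros of $z$, written with
$\lceil\log(m+1)\rceil$ binary digits. Suppose that $E_t(z')\subseteq E_t(z)$.
Then $z'\leq z$ bitwise, and the last digits show that $z'$ has at most as many
zeros as $z$. Hence $z'=z$, which proves~(\ref{eq:antichain}).

There are $r(m+\lceil\log(m+1)\rceil)+1\leq k$ tokens. A diagram can compute the
$m$ parities one after the other while counting zeros, so it needs $O(pm^2)$
nodes. There are therefore $O(pk^3)$ shared states, and~(\ref{eq:mu}) gives the
bound.

(b) Use the local version with $p=3$, $d=3r$ and
$m=\lfloor(b-10)/(54r)\rfloor$. Let the characteristic vector of $E_t(z)$ be $z$
followed by its complement. This satisfies~(\ref{eq:antichain}) and uses $2dm+1$
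tokens. Each diagram tests the parity of three bits, so it has five inner nodes
and two sinks. Each token has two further sources of granting edges. With the
hub, there are $9(2dm+1)+1=54rm+10\leq b$ shared states. Since
$m\geq b/(54r)-2$, the bound follows from~(\ref{eq:mu}).
\end{proof}

\subsection{Refinement Based Parts and Incomplete Methods}

The hard systems meet the restrictions imposed in~\cite{CJMB}. The transitions
of a constraint carry one action, and no state has two transitions with that
action. Since $|v|\geq2$, the target of each such transition has no other
incoming transition. Hence conditions (a)--(c) of the definition of a fair
transition system in~\cite{CJMB} hold.

The partition also comes from a fair refinement. Add a variable that names the
state. Take an abstract system with one initial state per class, every action
possible between every two states, and no fairness constraint. Glue each state to
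its class. The refinement clauses of~\cite{CJMB} hold, because every transition is
matched and there are no $\tau$-transitions and no abstract constraints. The
refinement based part of class $j$ adds to $T_j$ only \texttt{Skip} loops and the
fair transitions that leave the targets of $T_j$ outside the class. Its initial
states do not depend on the tables. So it still depends only on the tables of
player $j$, and Theorem~\ref{th:lower} holds for methods that load these parts.

\begin{remark}
Giving up completeness helps little on these systems. Exactly half of the choices
of tables satisfy $P$. Suppose that a sound method certifies a fraction $\alpha$
of those, and is inconclusive otherwise. Reading ``inconclusive'' as ``violated''
wins the game with probability $(1+\alpha)/2$. With the parameters of
Theorem~\ref{th:lower}(a), Lemma~\ref{lem:game} gives
$\alpha\leq(\mu/2^{k/r})^{1/3}\poly(p,k)$.
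\end{remark}

\begin{remark}
The systems of Theorem~\ref{th:lower}(a) have size $2^m\poly(p,k)$. So the memory
needed is the size of the whole system, up to a factor $\poly(p,k)$. For passes
in a prescribed order, this remains true when the parts are tiny. Make each
$z$-path, with its escapes, a separate part, and list the pieces of each $T_j$
consecutively. Every piece has size $\poly(p,k)$, where $p$ is the original number
of parts, and player $j$ simulates all its pieces with one message per pass.
\end{remark}

\section{Performance of Verification by Parts}
\label{sec:perf}

\subsection{Classification of the Properties}

\begin{corollary}
\label{cor:dichotomy}
Let $P$ be an $\omega$-regular property.
\begin{itemize}
\item If $P$ is a safety property, it can be decided in one pass with memory
$\poly(b,p)$, under any number of constraints.
\item Otherwise, for systems with $k$ constraints and memory $\poly(b,p,k)$,
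$\Theta(k/\log k)$ passes are necessary and sufficient in the worst case. For
systems with arbitrarily many constraints, all local, and memory $\poly(b,p)$,
the bound is $\Theta(b/\log b)$.
\end{itemize}
The constants in the lower bounds depend on the polynomial that bounds the memory.
\end{corollary}

\begin{proof}
For a safety property, ignore the constraints by Lemma~\ref{lem:safety} and apply
Theorem~\ref{th:upper} with $k=c=0$ and $r=1$.

For other properties, Theorem~\ref{th:upper} with $r=\lceil k/\log k\rceil$, or
with $r=\lceil b/\log b\rceil$ in the local case, gives polynomial memory.
Conversely, suppose that $r\leq k$ passes suffice. Apply
Theorem~\ref{th:lower}(a) with $p=2r+2$. Then $b$ and $p$ are polynomial in $k$,
so $2^{k/r}\leq k^{O(1)}$ and $r=\Omega(k/\log k)$. The local case follows in the
same way from Theorem~\ref{th:lower}(b).
\end{proof}

Which case applies to a PLTL formula can be decided in polynomial
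space~\cite{Sis}.

\subsection{Comparison with the Iterative Approach}

The iteration $Y_{s+1}=\Phi(Y_s)$ corresponds to the algorithm of Emerson and
Lei. It can be accelerated by tabulating, in each pass, the predicates on all
subsets of the current $Y_s$ that miss at most $\lfloor w/r\rfloor$ of its
elements. A pass then either reaches the fixed point or removes more than $w/r$
elements, so $r$ passes suffice. Each table has at most $(er)^{w/r}$ entries.
With all constraints public and polynomial factors omitted, the methods compare as
follows.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Method & Passes & Memory\\
\hline\hline
Plain iteration & $O(k)$ & polynomial\\
Complete table of each part & $1$ & $2^k$\\
Iteration with look-ahead & $r$ & $(er)^{k/r}$\\
Theorem~\ref{th:upper} & $r$ & $2^{k/r}$\\
\hline
Any method ($P$ not safety, $p\geq2r+2$) & $r$ & at least $2^{k/r}$\\
\hline
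\end{tabular}
\end{center}

Look-ahead keeps one advantage. Its running time is polynomial in its memory and
the size of the parts, whereas ours has the factor $4^w$ of
Remark~\ref{rem:time}.

\section{Conclusion and Future Works}
\label{sec:concl}

Every PLTL property can be decided by parts under strong fairness, for every
partition, with a memory that does not depend on the size of the parts. For a
non-safety property, $k$ constraints and $r$ passes over at least $2r+2$ parts,
the worst-case memory is $2^{k/r}$ up to polynomial factors. Deriving the parts
from a refinement does not by itself lower this cost.

Three questions remain. First, we do not know whether the optimal memory can be
attained in time $2^{O(k/r)}$ times a polynomial. Second, for local constraints
we determine the exponent only up to a constant factor, which may depend on the
property. Third, the lower bounds use systems built from random tables and seen
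only through their parts. They do not apply to a verifier that holds a short
program for the whole system. It would be useful to find conditions on a
refinement that exclude long chains of dependent fairness constraints and so
permit fewer passes.

\end{document}
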